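# Decomposition by Prices Alone for Separable Variational Inequalities with Varying Proximal Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider separable monotone Lipschitz variational inequalities with linear coupling constraints. In the asymmetric proximal decomposition method (AsPDM), each block may change its proximal parameter at every iteration, and a central authority corrects the primal variables. We ask when the authority can drop this correction and act through prices alone. Let the parameters range over $[\beta_-,\beta_+]$, and let the Jacobians of the operators have numerical range within an angle $\phi$ of the positive axis. Suppose first that $\beta_+/\beta_-<\cot^2(\phi/2)$, that $\beta_-$ is large enough relative to the Lipschitz constant, and that the problem is solvable and satisfies a constraint qualification. Then a price rule using one projection onto the feasible set per iteration gives square-summable residuals and a polynomial last-iterate rate, with dimension-free constants. If $\beta_+/\beta_->\cot^2(\phi/2)$, there is a family of affine problems of fixed dimension, with unconstrained blocks, on which no choice of prices gives either guarantee uniformly. This holds even if the solution and all future parameters are known.

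## 1. Introduction

Our model is the separable variational inequality (VI): find $x^*\in\Omega$ such that
$$\sum_{i=1}^N(x_i-x_i^*)^Tf_i(x_i^*)\ge0,\quad\forall x\in\Omega,\tag{1.1}$$
where
$$\Omega=\Big\{x\in\mathcal X=\prod_{i=1}^N\mathcal X_i\ \Big|\ Ax=\sum_{i=1}^NA_ix_i\ge b\ \ (\text{or }Ax=b)\Big\}.\tag{1.2}$$
When the $f_i$ are gradients of convex functions, this is a separable convex program.

Fu, Wang, Wang, and Zhai [1], building on [2], solve (1.1) by AsPDM and describe it in terms of a central authority and $N$ administrators. The authority announces a multiplier, or price, $\lambda^k$. Administrator $i$ then chooses a parameter $\beta_i^k$ and computes the exact response
$$\tilde x_i^k=P_{\mathcal X_i}\big[x_i^k-(f_i(\tilde x_i^k)-A_i^T\lambda^k)/\beta_i^k\big],\tag{1.3}$$
or the inexact response, in which $f_i(x_i^k)$ replaces $f_i(\tilde x_i^k)$. Finally the authority corrects the whole vector $w=(x,\lambda)$. For the exact version, with the multiplier step of [1, Lemma 2.9], Theorem 3.5 of [1] gives
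$$\sum_{k\ge0}\|w^k-\tilde w^k\|^2\le C\|w^0-w^*\|^2.\tag{1.4}$$
Here $C$ does not depend on the operators, or on how the $\beta_i^k$ move in a given interval $[\beta_-,\beta_+]$.

The correction requires the authority to overwrite every administrator's decision. If it can only set prices, then
$$x^{k+1}=\tilde x^k.\tag{1.5}$$
Can some way of choosing $\lambda^k$ preserve a bound like (1.4), while the administrators remain free to choose $\beta_i^k$?

For exact responses with constant parameters, the extrapolated multiplier update of Chambolle and Pock [3] suffices; see He and Yuan [4]. Variable metric theorems such as [5] impose a summability condition on the changes of the metric. Projective splitting [6] allows free parameters but also corrects the primal variables. The counterexamples of [7, 8] show that particular uncorrected iterations fail, which leaves room for a better price rule. The lower bounds of [9] for coupled constraints concern algorithms that choose their own primal points. We know of no earlier result covering all price rules under (1.5).

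The answer depends on the asymmetry of the operators, measured by an angle $\phi\in[0,\pi/2]$ (Definition 2.1). Convex programs have $\phi=0$, and $\phi=\pi/2$ allows all monotone operators. The dividing line is
$$\beta_+/\beta_-=\cot^2(\phi/2).\tag{1.6}$$
Below it, prices suffice once $\beta_-$ is large relative to the Lipschitz constant (Theorem 3.4). Above it, on suitable problems with $\mathcal X_i=\mathbb R^{n_i}$, no prices give a uniform bound like (1.4) or any uniform rate, however large $\beta_-$ is (Theorem 4.4).

Several ideas are borrowed. For linear problems without constraints, the sufficiency half is essentially the circle criterion [10]. Our nonlinear argument uses a Hilbert transform multiplier, in the spirit of Kaplan [11] and of Zames and Falb [12], and the rate comes from the hole-filling device of [13]. Superposing signals to prove a converse is familiar from robust control [14]. The perturbations there may have memory, whereas ours must be scalar proximal parameters. The last step of the converse rests on the classical observation that feedback cannot remove an unstable zero.

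## 2. Decomposition by Prices

### 2.1. Structured VI

Write $f(x)=(f_1(x_1),\dots,f_N(x_N))$. Prices lie in $\Lambda=\mathbb R^m_+$ for inequality constraints and in $\Lambda=\mathbb R^m$ for equality constraints.

**Assumption A.** Each $\mathcal X_i\subset\mathbb R^{n_i}$ is closed and convex, and each $f_i$ is monotone and $L$-Lipschitz on $\mathbb R^{n_i}$. Problem (1.1) has a solution $x^*$. Either $\mathcal X$ is polyhedral or its relative interior meets $\Omega$.

The last condition provides Lagrange multipliers for (1.1) and for projections onto $\Omega$.

From now on the iterates obey (1.5), with exact or inexact responses and arbitrary $\beta_i^k\in[\beta_-,\beta_+]\subset(0,\infty)$. The parameters may be chosen after $\lambda^k$ is announced. The residual $e_k\ge0$ is defined by
$$e_k^2=\|x^{k+1}-x^k\|^2+\big\|\lambda^k-P_\Lambda[\lambda^k-(Ax^{k+1}-b)]\big\|^2.\tag{2.1}$$
This is the quantity $\|w^k-\tilde w^k\|^2$ of [1] with unit multiplier step. It vanishes exactly when $x^k$ solves (1.1) with multiplier $\lambda^k$. We set
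$$\tau=\frac12\Big(\frac1{\beta_-}+\frac1{\beta_+}\Big),\qquad\delta=\frac{\beta_+-\beta_-}{\beta_++\beta_-}.\tag{2.2}$$
Then $\beta\in[\beta_-,\beta_+]$ means $|1-1/(\tau\beta)|\le\delta$, and $\beta_+/\beta_-<\cot^2(\phi/2)$ means $\delta<\cos\phi$.

### 2.2. Preliminaries

**Definition 2.1.** A monotone Lipschitz map has *angle at most* $\phi\in[0,\pi/2]$ if, almost everywhere, its Jacobian $J$ satisfies
$$\cos\phi\,|\xi^TJ\eta-\eta^TJ\xi|\le\sin\phi\,(\xi^TJ\xi+\eta^TJ\eta),\quad\forall\xi,\eta.\tag{2.3}$$

Equivalently, $\zeta^*J\zeta$ lies in the closed sector $|\arg s|\le\phi$ for every complex vector $\zeta$. The property is preserved by sums and by mollification, and it passes from the $f_i$ to $f$. We write $N_\Omega$ for the normal cone and use the following standard facts.

**Lemma 2.2** (see [15, 16]). *Let $\Omega\subset\mathbb R^n$ be nonempty, closed, and convex, let $g$ be continuous and monotone on $\mathbb R^n$, and let $T=g+N_\Omega$. For $q>0$, the maps $(I+qT)^{-1}$ and $I-(I+qT)^{-1}$ are everywhere defined and nonexpansive. The set $T^{-1}(0)$ is convex. If it is nonempty, the iterates of $(I+T)^{-1}$ converge to one of its points.*

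The next lemma compares the actual response with a forecast that does not involve the $\beta_i^k$.

**Lemma 2.3.** *Let $z^{k+1}=P_{\mathcal X}[x^k-\tau(f(x^k)-A^T\lambda^k)]$. Then*
$$\|x^{k+1}-z^{k+1}\|\le(\delta+L/\beta_-)\,\|x^k-z^{k+1}\|.\tag{2.4}$$

*Proof.* Fix a block, drop the indices, and put $v=x-z$. For an exact response let $T=f(\cdot)-A^T\lambda+N_{\mathcal X}$ and $u=v/\tau+f(z)-f(x)$. For an inexact response let $T=f(x)-A^T\lambda+N_{\mathcal X}$ and $u=v/\tau$. In both cases $u\in Tz$, so $(I+T/\beta)^{-1}$ maps $z+u/\beta$ to $z$. It also maps $x$ to the response. Nonexpansiveness bounds the distance between the two images by $\|v-u/\beta\|\le(\delta+L/\beta_-)\|v\|$. Square and sum over the blocks. □

### 2.3. The Clearing Rule

*Phase I.* The authority receives $x^k$ and $f(x^k)$. It takes for $\lambda^k$ a multiplier of the coupling constraint in
$$\min\Big\{f(x^k)^Tz+\frac1{2\tau}\|z-x^k\|^2\ \Big|\ z\in\Omega\Big\}.\tag{2.5}$$

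*Phase II.* The administrators respond to $\lambda^k$ in parallel, and their responses become $x^{k+1}$.

The solution of (2.5) is the forecast of Lemma 2.3, and
$$z^{k+1}=P_\Omega[x^k-\tau f(x^k)],\qquad\lambda^k=P_\Lambda[\lambda^k-(Az^{k+1}-b)].\tag{2.6}$$

### 2.4. The Excess Demand Rule

Solving (2.5) requires knowledge of the sets $\mathcal X_i$ and may be expensive. A cheaper rule is available when the constraints are equalities and $\mathcal X$ has diameter at most $R$. Fix $\rho>0$, a tolerance $\epsilon>0$, and
$$\sigma=\min\{\epsilon,\ \rho\epsilon^2/(8\beta_+R)\}.$$
The authority keeps a base price $p$, initially $p^0$, and announces
$$\lambda^k=p-\rho(Ax^k-b).\tag{2.7}$$
If the responses satisfy $\|x^{k+1}-x^k\|\le\sigma$ and $\|Ax^{k+1}-b\|>\epsilon$, it replaces $p$ by $p-\rho(Ax^{k+1}-b)$.

*Remark 2.4.* This is an inexact method of multipliers whose inner iteration is carried out by the administrators. Neither rule needs to observe the $\beta_i^k$.

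## 3. Convergence below the Threshold

The parameters change the metric at every step, so we do not look for a decreasing distance. We estimate whole trajectories instead. For finite sequences of vectors, write $\langle u,d\rangle=\sum_k(u^k)^Td^k$ and $\|u\|_2^2=\langle u,u\rangle$.

In Lemmas 3.1–3.3, $\Omega$ is any nonempty closed convex set, $g$ is monotone and $\ell$-Lipschitz with angle at most $\phi$, and $T=g+N_\Omega$.

### 3.1. An Inequality for Closed Paths

**Lemma 3.1.** *Let $z^0=z^K$, and let $u^k\in Tz^k$ and $d^k=z^k-z^{k-1}$ for $1\le k\le K$. Then*
$$\langle u,d\rangle\ge-\sin\phi\,\|u\|_2\|d\|_2-\frac\ell2\cos\phi\,\|d\|_2^2.\tag{3.1}$$

*Proof.* Extend $z^k$ periodically, and let $z(t)$ be its piecewise linear interpolant. Let $Z(s,t)$, $s>0$, be the bounded harmonic extension of $z$. Suppose first that $g$ is smooth, put $J=g'(Z)$, and define
$$\Phi(s)=\int_0^Kg(Z)^T(\cos\phi\,Z_t-\sin\phi\,Z_s)\,dt.$$
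Using $Z_{ss}=-Z_{tt}$, integration by parts in $t$, and (2.3), we get
$$\Phi'(s)=\int_0^K\big[\cos\phi\,(Z_t^TJZ_s-Z_s^TJZ_t)-\sin\phi\,(Z_s^TJZ_s+Z_t^TJZ_t)\big]dt\le0.$$
Since $\Phi(s)\to0$ as $s\to\infty$, it follows that $\Phi\ge0$.

As $s\to0$, we have $Z\to z$ uniformly, while $Z_t\to\dot z$ and $-Z_s\to\mathcal H\dot z$ in $L^2(0,K)$. Here $\mathcal H$ is the Hilbert transform, so $\|\mathcal H\dot z\|_{L^2}=\|d\|_2$. Therefore
$$\int_0^Kg(z)^T(\cos\phi\,\dot z+\sin\phi\,\mathcal H\dot z)\,dt\ge0.\tag{3.2}$$
By mollification, (3.2) also holds when $g$ is only Lipschitz.

We now return to the sequence. Put $h^k=\int_{k-1/2}^{k+1/2}\mathcal H\dot z\,dt$, so that $\|h\|_2\le\|d\|_2$. For the first term of (3.2), monotonicity gives $g(z(t))^Td^k\le g(z^k)^Td^k$ on $[k-1,k]$. In the second term, replace $z(t)$ by its value at the nearest integer. This changes $z$ by $\|d\|_2/\sqrt{12}$ in $L^2(0,K)$. Hence
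$$\sum_{k=1}^Kg(z^k)^T(\cos\phi\,d^k+\sin\phi\,h^k)\ge-\frac\ell2\|d\|_2^2.\tag{3.3}$$

To include the normal cone, we compute $h$. The Hilbert transform of the derivative of $\max(1-|t|,0)$ is
$$\chi(t)=\frac1\pi\ln\frac{|t^2-1|}{t^2},$$
which is even and integrable, with integral zero. Since $\mathcal H\dot z=\sum_jz^j\chi(\cdot-j)$, we obtain
$$h^k=\sum_{j\ne0}c_j(z^k-z^{k+j}),\qquad c_j=c_{-j}=-\int_{j-1/2}^{j+1/2}\chi(t)\,dt.\tag{3.4}$$
For $|j|\ge2$ the function $\chi$ is negative on the interval of integration, so $c_j>0$. Also
$$\pi c_1=\int_0^{1/2}\ln\frac{(1-s^2)^2}{s^2(4-s^2)}\,ds\ge\int_0^{1/2}\ln\frac9{64s^2}\,ds=1+\ln\frac34>0.$$
Thus every vector of $N_\Omega(z^k)$ has nonnegative inner product with both $h^k$ and $d^k$. Consequently (3.3) remains true with $u^k$ in place of $g(z^k)$.

By (3.4), $h=\mathcal Lz$ for a symmetric positive semidefinite map $\mathcal L$ that commutes with the cyclic shift. Hence $\langle d,h\rangle=\frac12\langle d,\mathcal Ld\rangle\ge0$, and so $\|\sin\phi\,d-\cos\phi\,h\|_2\le\|d\|_2$. Taking the inner product of $u$ with
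$$d=\cos\phi\,(\cos\phi\,d+\sin\phi\,h)+\sin\phi\,(\sin\phi\,d-\cos\phi\,h)$$
proves (3.1). □

**Lemma 3.2.** *Let $\ell<\cos\phi$, $0\in Tz^0$, and $u^k\in Tz^k$ for $1\le k\le K$. Then*
$$(\cos\phi-\ell)^2\sum_{k=1}^K\|u^k\|^2\le\sum_{k=1}^K\|z^k-z^{k-1}+u^k\|^2.\tag{3.5}$$

*Proof.* If $z^K=z^0$, then (3.1) and minimization over $\|d\|_2$ give
$$\begin{aligned}\|d+u\|_2^2&\ge(1-\ell\cos\phi)\|d\|_2^2-2\sin\phi\,\|u\|_2\|d\|_2+\|u\|_2^2\\&\ge\frac{\cos\phi\,(\cos\phi-\ell)}{1-\ell\cos\phi}\|u\|_2^2\ge(\cos\phi-\ell)^2\|u\|_2^2.\end{aligned}$$

Otherwise we close the path. First append steps $z^k=(I+T)^{-1}z^{k-1}$ with $u^k=z^{k-1}-z^k$. These add nothing to the right side of (3.5), and they converge to a zero $\bar z$ of $T$. After sufficiently many of them, jump to $\bar z$. Then return to $z^0$ in many equal steps along the segment $[\bar z,z^0]\subset T^{-1}(0)$. Take $u^k=0$ at $\bar z$ and along the segment. The right side grows by an arbitrarily small amount, and the left side does not decrease. □

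### 3.2. Bounds on the Residuals

**Lemma 3.3.** *Let $0\in Tx^*$ and*
$$\vartheta:=\cos\phi-\delta-4\ell>0.\tag{3.6}$$
*Suppose that, for all $k\ge0$,*
$$z^{k+1}=P_\Omega[x^k-g(x^k)],\quad v^k=x^k-z^{k+1},\quad\|x^{k+1}-z^{k+1}\|\le(\delta+\ell)\|v^k\|.$$
*Put $R_0=\|x^0-x^*\|$. Then $\|x^{k+1}-x^k\|\le2\|v^k\|$, and*
$$\sum_{k\ge0}\|v^k\|^2\le\frac{R_0^2}{\vartheta^2},\qquad\|v^k\|\le\frac{CR_0}{(k+1)^\alpha},\tag{3.7}$$
*where $C,\alpha>0$ depend only on $\vartheta$. The first bound also holds for finite runs.*

*Proof.* The bound on $\|x^{k+1}-x^k\|$ follows from $\delta+\ell<1$. Set $z^0=x^*$ and $u^{k+1}=v^k+g(z^{k+1})-g(x^k)$. Then $u^{k+1}\in Tz^{k+1}$, $\|u^{k+1}-v^k\|\le\ell\|v^k\|$, and
$$z^{k+1}-z^k+u^{k+1}=(x^k-z^k)+(u^{k+1}-v^k).\tag{3.8}$$
With $V^2=\sum_{k<K}\|v^k\|^2$, Lemma 3.2 gives
$$(\cos\phi-2\ell)V\le(\cos\phi-\ell)(1-\ell)V\le R_0+(\delta+2\ell)V.$$
This proves the first bound.

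For the second, let $E_j=\sum_{k\ge j}\|v^k\|^2$. Given integers $j,q\ge1$, we replace the beginning of the trajectory by another path from $x^*$ to $z^j$. Put $a=z^j+qu^j$ and, for $0\le i\le q$,
$$a^i=x^*+\frac iq(a-x^*),\qquad\zeta^i=(I+qT)^{-1}a^i.$$
Then $\zeta^0=x^*$ and $\zeta^q=z^j$. By Lemma 2.2, both $\zeta^i-\zeta^{i-1}$ and $(a^i-\zeta^i)/q\in T\zeta^i$ have norm at most $\|a-x^*\|/q$. Apply Lemma 3.2 to $\zeta^0,\dots,\zeta^q,z^{j+1},\dots,z^K$, use (3.8), and let $K\to\infty$. Since $\|a-x^*\|\le\|x^j-x^*\|+3q\|v^{j-1}\|$, we obtain
$$\vartheta\sqrt{E_j}\le\frac{2\|a-x^*\|}{\sqrt q}+\|v^{j-1}\|\le\frac{2\|x^j-x^*\|}{\sqrt q}+7\sqrt q\,\|v^{j-1}\|.\tag{3.9}$$

For $\nu\ge0$ define
$$t_\nu=E_{2^\nu},\qquad\Delta_\nu=t_\nu-t_{\nu+1},\qquad s_\nu=2^{-\nu}\Big(R_0+2\sum_{k<2^\nu}\|v^k\|\Big)^2.$$
The Cauchy–Schwarz inequality gives
$$s_{\nu+1}\le\tfrac12\big(\sqrt{s_\nu}+2\sqrt{\Delta_\nu}\big)^2\le\tfrac34s_\nu+6\Delta_\nu.\tag{3.10}$$
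Take $q=2^\nu$, and choose $j\in(q,2q]$ with $q\|v^{j-1}\|^2\le\Delta_\nu$. Then $t_{\nu+1}\le E_j$ and $\|x^j-x^*\|^2\le2qs_{\nu+1}$. Thus (3.9) and (3.10) imply $t_\nu\le C'(s_\nu+\Delta_\nu)$, with $C'$ depending only on $\vartheta$. For $W_\nu=s_\nu+7t_\nu$ it follows that
$$W_\nu-W_{\nu+1}\ge\tfrac14s_\nu+\Delta_\nu\ge\frac{W_\nu}{4(1+7C')}.$$
So $W_\nu$ decreases geometrically. The first bound controls $W_0/R_0^2$ in terms of $\vartheta$, and $\|v^k\|^2\le W_\nu$ for $k\ge2^\nu$. The second bound follows. □

We can now state the convergence theorem.

**Theorem 3.4.** *Let Assumption A hold, let each $f_i$ have angle at most $\phi$, and suppose that*
$$\vartheta=\cos\phi-\delta-4L/\beta_->0.\tag{3.11}$$
*Under the clearing rule, for every choice of the parameters $\beta_i^k\in[\beta_-,\beta_+]$,*
$$\sum_{k\ge0}e_k^2\le\frac{4+\|A\|^2}{\vartheta^2}\|x^0-x^*\|^2,\qquad e_k\le\frac{C\sqrt{4+\|A\|^2}\,\|x^0-x^*\|}{(k+1)^\alpha},\tag{3.12}$$
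*where $C,\alpha>0$ depend only on $\vartheta$.*

*Proof.* By (2.6) and Lemma 2.3, Lemma 3.3 applies with $g=\tau f$ and $\ell=L/\beta_-$. By the second identity in (2.6), the multiplier term in (2.1) is at most $\|A(x^{k+1}-z^{k+1})\|^2\le\|A\|^2\|v^k\|^2$. Hence $e_k^2\le(4+\|A\|^2)\|v^k\|^2$. □

If $\beta_+/\beta_-<\cot^2(\phi/2)$, condition (3.11) is met after multiplying both ends of the interval by a sufficiently large constant. For convex programs this is possible for every ratio $\beta_+/\beta_-$.

**Corollary 3.5.** *Let Assumption A hold with equality constraints, $\operatorname{diam}\mathcal X\le R$, and $x^0\in\mathcal X$. Let each $f_i$ have angle at most $\phi$, let $\lambda^*$ be a multiplier at $x^*$, and suppose that*
$$\vartheta=\cos\phi-\delta-4(L+\rho\|A\|^2)/\beta_->0.$$
*Under the excess demand rule, the number of iterations with $e_k>\sqrt2\,\epsilon$ is at most*
$$\Big(1+\frac{2\|p^0-\lambda^*\|^2}{\rho^2\epsilon^2}\Big)\Big(1+\frac{4R^2}{\vartheta^2\sigma^2}\Big)=O(\epsilon^{-6}).$$

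*Proof.* The map $g_p(x)=f(x)-A^Tp+\rho A^T(Ax-b)$ has angle at most $\phi$, and $g_p+N_{\mathcal X}$ has a zero because $\mathcal X$ is compact. While $p$ is unchanged, Lemmas 2.3 and 3.3 apply with $g=\tau g_p$ and with $\mathcal X$ in place of $\Omega$. So each such run contains at most $4R^2/(\vartheta\sigma)^2$ steps longer than $\sigma$. Any other iteration either has $e_k\le\sqrt2\,\epsilon$ or updates $p$.

At an update, write $r=Ax^{k+1}-b$ and $p^+=p-\rho r$. The response equations give a vector
$$\xi\in f(x^{k+1})-A^Tp^++N_{\mathcal X}(x^{k+1}),\qquad\|\xi\|\le(L+\rho\|A\|^2+\beta_+)\sigma\le2\beta_+\sigma.$$
Monotonicity yields $(p^+-\lambda^*)^Tr\ge-R\|\xi\|\ge-\rho\epsilon^2/4$. Therefore
$$\|p-\lambda^*\|^2-\|p^+-\lambda^*\|^2=2\rho(p^+-\lambda^*)^Tr+\rho^2\|r\|^2\ge\rho^2\epsilon^2/2,$$
which bounds the number of updates. □

## 4. Counterexamples above the Threshold

In Lemmas 4.1–4.3 we fix $0<\phi<\pi/2$ and $\cos\phi<\delta_0<1$. We write $\Sigma=\{s\ne0:|\arg s|<\phi\}$.

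### 4.1. The Operator and the Parameter Schedule

A *pair* $(u,a)$ consists of two real $2\pi$-periodic trigonometric polynomials such that $u$ has mean zero and $|a-1|\le\delta_0$. Hats denote Fourier coefficients, and $\mathbb E$ denotes the mean over a period. The *score* of the pair at frequency $j\ge1$ is
$$s_j=\mathrm i\,\hat u_j\,\overline{\widehat{(au)}_j}.\tag{4.1}$$
The scores will determine the arguments of the eigenvalues of our operator, so we need them to lie in $\Sigma$. We first achieve this for their sum.

**Lemma 4.1.** *There is a pair with $\sum_{j\ge1}s_j\in\Sigma$.*

*Proof.* Write $u=\operatorname{Re}G$, where $G=2\sum_{j\ge1}\hat u_j\zeta^j$ and $\zeta=e^{\mathrm it}$. Then $\sum_js_j=\frac{\mathrm i}2\mathbb E(auG)$, which has positive imaginary part if $u\ne0$. This number lies in $\Sigma$ exactly when
$$\mathbb E(auy)<0,\qquad y=\operatorname{Re}(e^{-\mathrm i\phi}G).\tag{4.2}$$
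It suffices to achieve (4.2) with $G$ analytic near the closed unit disc, $G(0)=0$, and $a$ measurable. Indeed, we can then replace $G$ by a Taylor polynomial and $a$ by a Fejér mean.

For $0<\varrho<1$, take
$$G=(1-e^{-2\mathrm i\phi})^{-1/2}\,\zeta\,(1-\varrho\zeta)^{-1/2},\qquad a=1-\delta_0\operatorname{sign}(uy).$$
Let $Q=\frac12\mathbb E|G|^2$, which tends to infinity as $\varrho\to1$. Since $\mathbb EG^2=0$, we have $\mathbb Eu^2=\mathbb Ey^2=Q$ and $\mathbb E(uy)=Q\cos\phi$. Moreover,
$$2(u^2-y^2)=\operatorname{Re}\frac{\zeta^2}{1-\varrho\zeta}=\operatorname{Re}\frac1{1-\varrho\zeta}+\operatorname{Re}\frac{\zeta^2-1}{1-\varrho\zeta}.$$
The first term on the right is positive with mean $1$, and the second has absolute value at most $4$. Hence $\mathbb E|u^2-y^2|\le5/2$. From $2|uy|\ge u^2+y^2-|u^2-y^2|$ we conclude that
$$\mathbb E(auy)=Q\cos\phi-\delta_0\mathbb E|uy|\le Q(\cos\phi-\delta_0)+5/4.$$
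This is negative for $\varrho$ close to $1$. □

**Lemma 4.2.** *There are finitely many pairs and a finite nonempty set $\mathcal S$ of positive integers with the following properties. Every function $u$ in these pairs has its frequencies in $\pm\mathcal S$. For every $j\in\mathcal S$, the sum $S_j$ of their scores at $j$ lies in $\Sigma$.*

*Proof.* Take the pair of Lemma 4.1. Let $M\ge2$ bound the degree of $u$, and let $s=\sum_{j=1}^Ms_j\in\Sigma$. Suppose that there are $P$ primes up to $M$, and let $H>M$ be an integer. Among the products of powers of these primes, let $\mathcal I\subset\mathcal J\subset\mathcal S$ consist of those with all exponents in $[M,H)$, $[0,H)$, and $[0,H+M)$, respectively. Then
$$\frac{|\mathcal S\setminus\mathcal I|}{|\mathcal I|}=\Big(\frac{H+M}{H-M}\Big)^P-1\longrightarrow0\quad(H\to\infty).\tag{4.3}$$

Start with the pairs $(u(ht),a(ht))$, $h\in\mathcal J$. Dilation by $h$ moves the score $s_j$ to the frequency $jh\in\mathcal S$. The total score $S_j'$ of these pairs therefore equals $s$ for $j\in\mathcal I$. For all $j$ it is bounded independently of $H$.

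It remains to repair the frequencies outside $\mathcal I$. For $j\in\mathcal S\setminus\mathcal I$ and $h\in\mathcal I$, consider the pair
$$u=2\operatorname{Re}(e^{\mathrm ijt}+b_je^{\mathrm iht}),\qquad a=1+\delta_0\cos((j+h)t).$$
Its score is $\mathrm i(1+\delta_0b_j/2)$ at $j$, is $\mathrm ib_j(\bar b_j+\delta_0/2)$ at $h$, and is zero elsewhere. Choose $b_j\in\mathbb C$ so that the score at $j$ equals $s-S_j'$. These numbers $b_j$ are bounded independently of $H$.

Add all these pairs, each with $u$ multiplied by $|\mathcal I|^{-1/2}$. The total score becomes $s$ on $\mathcal S\setminus\mathcal I$ and $s+O(|\mathcal S\setminus\mathcal I|/|\mathcal I|)$ on $\mathcal I$. Since $\Sigma$ is open, (4.3) completes the proof. □

**Lemma 4.3.** *There exist a real $n\times n$ matrix $F$ of angle at most $\phi$, a number $\gamma>0$, and trigonometric polynomials $D(t)$ and $U(t)$ with the following properties. The matrix $D(t)$ is diagonal with entries in $[1-\delta_0,1+\delta_0]$. The vector $U(t)$ lies in the range of $F^T$, and $\|U(0)\|=1$. The function $\psi(t)=e^{-\gamma t}U(t)$ satisfies*
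$$\dot\psi=F^TD(t)\psi.\tag{4.4}$$

*Proof.* Take the pairs of Lemma 4.2, and an integer $n_0$ exceeding twice the degree of every $u$ and every $au$. Introduce one coordinate for each pair and each $q\in\{1,\dots,n_0\}$. The corresponding entries of $U$ and $D$ are $n_0^{-1/2}u(t+2\pi q/n_0)$ and $a(t+2\pi q/n_0)$. Put $V=DU$. Summation over $q$ gives
$$\hat U_j^*\hat V_h=0\quad(j\ne h),\qquad\hat U_j^*\hat V_j=\mathrm i\,\bar S_j\quad(j\in\mathcal S).$$

Choose $\gamma>0$ so small that $\mu_j=(j+\mathrm i\gamma)/\bar S_j\in\Sigma$ for all $j\in\mathcal S$, and define
$$F^T=\sum_{j\in\mathcal S}\big(\mu_j\hat U_j\hat U_j^*+\bar\mu_j\hat U_{-j}\hat U_{-j}^*\big).$$
This matrix is real and its numerical range lies in the closure of $\Sigma$, so $F$ has angle at most $\phi$. By construction, $F^T\hat V_j=(\mathrm ij-\gamma)\hat U_j$ for every integer $j$. Thus $U(t)$ lies in the range of $F^T$, and $F^TDU=\dot U-\gamma U$, which is (4.4). Finally, $\psi$ is a nonzero solution of a linear differential equation, so $U(0)\ne0$ and we may normalize $U$. □

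### 4.2. A Lower Bound for All Prices

**Theorem 4.4.** *Let $0<\phi\le\pi/2$ and $\beta_+/\beta_->\cot^2(\phi/2)$. There exist $c>0$, block dimensions, a matrix $A$ with $\|A\|\le\sqrt2$, and a point $x^0$ with $\|x^0\|\le1$ for which the following holds.*

*For each $K\ge1$ there are linear monotone operators $f_i$ of angle at most $\phi$, with $L=O(1/K)$, and a fixed schedule $\beta_i^k\in[\beta_-,\beta_+]$, with $|\beta_i^{k+1}-\beta_i^k|=O(1/K)$. The problem with $\mathcal X_i=\mathbb R^{n_i}$ and constraint $Ax=0$ has the solution $x^*=0$ with multiplier $0$. For every price sequence $\{\lambda^k\}$, with exact or inexact responses,*
$$\frac1K\sum_{k\ge0}e^{-k/K}e_k\ge c.\tag{4.5}$$
*In particular, $\sum_ke_k^2\ge c^2K/2$, and no sequence tending to zero bounds $e_k$ on all these problems.*

*Proof.* Decreasing $\phi$ slightly if necessary, we may assume $\phi<\pi/2$. Choose $\cos\phi<\delta_0<\delta$ and apply Lemma 4.3. Fix $\eta\in(0,1]$ so small that the diagonal entries of
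$$B(t)=\tau^{-1}\big(D(t)^{-1}-\eta^2I\big)$$
always lie in $[\beta_-,\beta_+]$. Put $\omega=1/(\gamma K)$. A subscript $k$ on $B$, $D$, or $\psi$ denotes its value at $t=\omega k$.

The first administrator has a variable $x_1\in\mathbb R^n$, the operator $f_1(x_1)=\omega\tau^{-1}\eta^{-2}Fx_1$, and the constant parameter $1/\tau$. There are $n$ further administrators, whose scalar variables form a vector $y\in\mathbb R^n$. Their operators are zero, and their parameters are the diagonal entries of $B_k$. The coupling constraint is $r:=x_1-\eta y=0$. We start from $y^0=U(0)/2$ and $x_1^0=\eta y^0$. These data have the stated properties, and it remains to prove (4.5).

The responses satisfy
$$\tau^{-1}(x_1^{k+1}-x_1^k)=\lambda^k-f_1(\bar x_1^k),\qquad B_k(y^{k+1}-y^k)=-\eta\lambda^k,$$
where $\bar x_1^k$ is either $x_1^{k+1}$ or $x_1^k$. Eliminating the price gives
$$y^{k+1}-y^k+\eta D_k(r^{k+1}-r^k)=-\omega D_kF\bar x_1^k/\eta.\tag{4.6}$$
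In what follows, the constants in $O(\cdot)$ are independent of $k$, $K$, and the prices. Since $e_k^2=\|x^{k+1}-x^k\|^2+\|r^{k+1}\|^2$, the left side of (4.6) is $O(e_k)$, and $\bar x_1^k/\eta=y^{k+1}+O(e_k)$. Hence $\omega\|Fy^{k+1}\|=O(e_k)$, which implies
$$\omega\,|\xi^Ty^{k+1}|=O(\|\xi\|e_k)\quad\text{for all }\xi\in\operatorname{range}F^T.\tag{4.7}$$

Consider $I_k=\psi_k^T(y^k+\eta D_kr^k)$, for which $I_0=1/2$. By (4.6) and (4.4),
$$\begin{aligned}I_{k+1}-I_k={}&(\psi_{k+1}-\psi_k-\omega\dot\psi_k)^Ty^{k+1}+\omega\dot\psi_k^T(y^{k+1}-\bar x_1^k/\eta)\\&+\eta(D_{k+1}\psi_{k+1}-D_k\psi_k)^Tr^{k+1}.\end{aligned}$$
The last two terms are $O(\omega e^{-k/K}e_k)$. The Taylor remainder in the first term lies in the range of $F^T$ and has norm $O(\omega^2e^{-k/K})$. By (4.7), the first term is also $O(\omega e^{-k/K}e_k)$.

If the series in (4.5) diverges, there is nothing to prove. Otherwise (4.7) gives $I_{k+1}=O(e^{-k/K}e_k/\omega)\to0$ as $k\to\infty$. Therefore
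$$\frac12\le\sum_{k\ge0}|I_{k+1}-I_k|=O\Big(\omega\sum_{k\ge0}e^{-k/K}e_k\Big),$$
which is (4.5).

The bound on $\sum_ke_k^2$ follows from the Cauchy–Schwarz inequality and $\sum_ke^{-2k/K}\le2K$. Finally, if a fixed sequence tending to zero bounded $e_k$ for every $K$, the left side of (4.5) would tend to zero as $K\to\infty$. □

*Remark 4.5.* The schedule is fixed in advance and the prices are arbitrary. The theorem therefore covers an authority that knows the operators, the solution, and all future parameters. With the correction of [1] and $\lambda^0=0$, the same problems and schedules satisfy (1.4) with a constant independent of $K$. For large $K$ the parameters also pass the inexactness tests of [1], because $L\to0$. We do not claim that a particular backtracking procedure generates them.

## 5. Conclusions

When the proximal parameters are large relative to the Lipschitz constant, the ratio $\cot^2(\phi/2)$ separates the cases in which prices alone give a uniform residual bound from those in which they cannot. For convex programs any bounded spread of the parameters can be tolerated. Over the class of all monotone VIs, no spread can be tolerated, so a uniform bound such as that of AsPDM requires some control beyond prices.

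We have not settled the case of equality in (1.6), the best exponent $\alpha$, or the need for the restriction on $L/\beta_-$ when responses are exact. Our counterexamples use unbounded sets $\mathcal X_i$, and the complexity above the threshold for bounded sets remains open.
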